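# Sharp Generalization Rates for Randomly Initialized Gradient Descent on Morse Population Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) with a constant learning rate and a random starting point, on smooth non-convex problems whose population risk has non-degenerate critical points. In this setting, Yi, Wang and Ma bound the expected generalization error by $O(n^{-1/2})$, and by $O(n^{-1})$ if the empirical risk has no spurious local minima. We show that the rate of GD is governed by the trajectories that join saddle points of the population risk. If these connections are transversal, which is the generic case, then GD with a small learning rate is $O(1/n)$-stable for every number of iterations, even with spurious minima. In general the error is $O(n^{-1/2-1/(2\Gamma)})$ when $\Gamma=\kappa(1+\kappa)^{m-2}$ exceeds one. Here $m$ is the length of the longest chain of saddles and $\kappa$ is their condition number. This rate is attained for all $m\ge2$ and $\kappa$, so every exponent between $1/2$ and $1$ occurs, already with two parameters. We also obtain the sharp rate $n^{-1/(2\Gamma)}$ for the excess risk caused by sampling.

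## 1 Introduction

On a non-convex problem, the training set affects the learned model in two ways. It moves each local minimum slightly, and it influences which local minimum is selected. The first effect contributes $O(1/n)$ to the expected generalization error. The second can contribute $n^{-1/2}$. For example, take a double well with a random linear tilt and start GD at the top of the barrier. It always falls into the well favored by the sample.

Yi, Wang and Ma (2022) analyze all algorithms that approximate local minima, and accordingly obtain two rates. Their Theorem 4 gives $n^{-1/2}$ in general, and $n^{-1}$ when the empirical risk has no spurious local minima. They remark that the faster rate also holds for an algorithm guaranteed to find one specified minimum.

Randomly initialized GD lies between these cases. It can reach many minima, but it rarely starts on a barrier. *Which of the two rates does it have?* We show that it generically has the faster one. Under non-degeneracy it never has the slower one, but it can have any polynomial rate in between.

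Technically, we do not bound the distance between trajectories for every starting point, since that distance can be of constant order. We average over the starting point. A long stay near a saddle amplifies a perturbation exponentially, but it is also exponentially unlikely. For transversal connections the small probability pays for the amplification. For other connections, one saddle can focus the iterates onto the stable manifold of the next, and we measure this focusing through the density of the iterate.

The results are as follows.

- If the population gradient flow is Morse–Smale, GD has stability and generalization error $O(1/n)$ uniformly in time (Theorem 1). This needs no injected noise, decaying learning rate or growth condition.
- For every Morse population risk, we bound the generalization error and the excess risk uniformly in time, with explicit exponents (Theorem 2).
- These exponents cannot be improved (Theorem 3).

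## 2 Preliminaries

### 2.1 Notations and Assumptions

The training set $S=\{z_1,\dots,z_n\}$ is i.i.d. The population and empirical risks are $R(w)=\mathbb E f(w,z)$ and $R_S(w)=n^{-1}\sum_i f(w,z_i)$. The parameter space $\mathcal W\subset\mathbb R^d$ is compact and convex, and $\mathcal P_{\mathcal W}$ is the projection onto it. Norms are Euclidean or spectral.

**Assumption 1 (Smoothness).** Each $f(\cdot,z):\mathbb R^d\to[0,M]$ is twice differentiable, and $\nabla^jf(\cdot,z)$ is $L_j$-Lipschitz for $j=0,1,2$.

**Assumption 2 (Confining Morse risk).** The Hessian of $R$ is invertible at each critical point in $\mathcal W$. For some $0<\bar\eta\le1/(2L_1)$, the map $w\mapsto w-\bar\eta\nabla R(w)$ sends $\mathcal W$ into its interior.

**Assumption 3 (Random initialization).** The point $w_0$ is independent of $S$. Its density $\rho$ is Lipschitz on $\mathbb R^d$ and vanishes outside $\mathcal W$.

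Assumption 2 implies the local strong convexity and strict saddle conditions of Yi et al. It is stronger, since it also excludes zero eigenvalues at saddles. There are finitely many critical points in $\mathcal W$, all interior. Any of them that is not a local minimum is called a *saddle*, and its *index* is the number of negative Hessian eigenvalues.

For $0<\eta\le\bar\eta$, GD is
$$w_{t+1}=\mathcal P_{\mathcal W}\big(w_t-\eta\nabla R_S(w_t)\big).\tag{1}$$
We write $\bar w_t$ for the same iteration on $R$. We write $w'_t$ for the iteration on a set $S'$ that differs from $S$ in one example. All three start at $w_0$.

The loss, the distribution, $\mathcal W$ and $\rho$ are fixed. Positive constants $C,c$ may depend on them, and in Section 4 also on $\eta$. They never depend on $n$ or $t$.

### 2.2 Stability and Generalization

Let $\mathcal E_{\rm gen}(t)=\mathbb E[R(w_t)-R_S(w_t)]$. When $S'$ is obtained by resampling $z_1$, let
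$$\epsilon_{\rm stab}(t)=\mathbb E_{S,S'}\sup_z\big|\mathbb E_{w_0}[f(w_t,z)-f(w_t',z)]\big|.$$
Then $|\mathcal E_{\rm gen}(t)|\le\epsilon_{\rm stab}(t)$ (Yi et al., 2022, Theorem 1).

We also use a direct comparison with population GD. Put
$$\Delta_S=\sup_{\mathcal W}\|\nabla R_S-\nabla R\|+\sup_{\mathcal W}\|\nabla^2R_S-\nabla^2R\|.$$
The entries of $\nabla f$ and $\nabla^2f$ are bounded and Lipschitz in $w$. Dudley's entropy integral and the bounded differences inequality (Wainwright, 2019, Chapters 2 and 5) therefore give
$$\mathbb P(\Delta_S>s)\le Ce^{-cns^2}.\tag{2}$$

Let $\mu_t^S$ be the law of $w_t$ given $S$, let $\mu_t$ be the law of $\bar w_t$, and let $W_1$ be the Wasserstein distance. The integral of $R-R_S$ against $\mu_t$ has mean zero, and $R-R_S$ is $\Delta_S$-Lipschitz on $\mathcal W$. Hence
$$|\mathcal E_{\rm gen}(t)|\le\mathbb E\big[\Delta_S\,W_1(\mu_t^S,\mu_t)\big],\qquad|\mathbb ER(w_t)-\mathbb ER(\bar w_t)|\le L_0\,\mathbb EW_1(\mu_t^S,\mu_t).\tag{3}$$

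## 3 Generalization Error under Morse–Smale Problems

For a critical point $p$, the stable manifold $W^s(p)$ consists of the points converging to $p$ in forward time. The unstable manifold $W^u(p)$ consists of those converging to $p$ in backward time. In this section they refer to the flow $\dot w=-\nabla R(w)$.

**Assumption 4 (Morse–Smale).** For distinct saddles $p,p'$ and each $y\in W^u(p)\cap W^s(p')$, we have $T_yW^u(p)+T_yW^s(p')=\mathbb R^d$.

This condition is generic among gradient fields by the Kupka–Smale theorem (Banyaga and Hurtubise, 2004, Chapter 6). It does not restrict the number or the values of the local minima.

**Theorem 1.** *Under Assumptions 1–4 there are $\eta_0,C,c>0$ with the following property. With probability at least $1-Ce^{-cn}$ over $S$, for every $S'$ differing from $S$ in one example and every $\eta\le\eta_0$,*
$$\sup_{t\ge0}\mathbb E_{w_0}\|w_t-w'_t\|\le\frac Cn.$$
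*Consequently, $\sup_t|\mathcal E_{\rm gen}(t)|\le\sup_t\epsilon_{\rm stab}(t)=O(1/n)$.*

The proof is in Appendix B. A stay of $k$ steps near a saddle amplifies errors by $\Lambda^k$, where $\Lambda$ is the largest multiplier of the linearized dynamics. Under transversality this stay has probability $O(J^{-k})$, where $J$ is the product of the expanding multipliers. If the index is at least two, then $J>\Lambda$ and the contributions are summable. If the index is one, then $J=\Lambda$. In that case transversality forces the outgoing trajectories into local minima, where errors contract.

**Comparison.** The order $1/n$ is already optimal for a quadratic loss. Gonen and Shalev-Shwartz (2017) and Yi et al. (2022) obtain it by excluding spurious empirical minima, and Theorem 1 removes that condition for GD. Their bounds have explicit constants and cover other algorithms, while ours does not. The non-convex stability bound of Hardt et al. (2016) uses decaying learning rates and grows with $t$.

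## 4 Generalization Error and Excess Risk under Morse Problems

### 4.1 Upper Bounds

We now drop Assumption 4 and fix any $\eta\le\bar\eta$. Stable and unstable manifolds now refer to the population GD map.

For distinct saddles, write $p\to p'$ if $W^u(p)\cap W^s(p')\ne\emptyset$. This forces $R(p')<R(p)$. Let $m$ be the largest number of saddles in a chain $p_1\to\dots\to p_m$.

Choose $\lambda,L\in(0,L_1]$ such that, at every saddle, the smallest Hessian eigenvalue is at most $-\lambda$ and the largest is at most $L$. Define
$$a=\log(1+\eta\lambda),\qquad b=-\log(1-\eta L),\qquad\kappa=b/a,\qquad\Gamma=\kappa(1+\kappa)^{m-2},$$
with $\Gamma=0$ if $m\le1$. As $\eta\to0$, $\kappa$ tends to $L/\lambda$. Finally, let
$$\omega(\epsilon)=\begin{cases}\epsilon,&\Gamma<1,\\ \epsilon\log(e+1/\epsilon),&\Gamma=1,\\ \epsilon^{1/\Gamma},&\Gamma>1.\end{cases}$$

**Theorem 2.** *Under Assumptions 1–3, every training set satisfies*
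$$\sup_tW_1(\mu_t^S,\mu_t)\le C\,\omega(\Delta_S).\tag{4}$$
*Consequently,*
$$\sup_t|\mathcal E_{\rm gen}(t)|\le Cn^{-1/2}\omega(n^{-1/2}),\qquad\sup_t|\mathbb ER(w_t)-\mathbb ER(\bar w_t)|\le C\omega(n^{-1/2}).\tag{5}$$

In the three regimes, the generalization bound is of order $n^{-1}$, $n^{-1}\log n$ and $n^{-1/2-1/(2\Gamma)}$. The proof is in Appendix C.1.

The exponent arises as follows. A cloud of iterates that has spent time $s$ near saddles may be compressed to width $e^{-bs}$. If it lands on the stable manifold of another saddle, it needs a further time $\kappa s$ to leave. Each saddle can thus multiply the elapsed time by $1+\kappa$. Points starting within $\delta$ of the first stable manifold can arrive within $\delta^\Gamma$ of the last one. The sample decides their destination when $\delta^\Gamma\lesssim n^{-1/2}$.

### 4.2 Lower Bounds

**Theorem 3.** *For all $m\ge2$ and $\lambda,L>0$, there is a problem in dimension $m$ that satisfies Assumptions 1 and 2, has saddle parameters $m,\lambda,L$, and has the following properties for every $\eta\le\bar\eta$.*

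*(i) For an initialization satisfying Assumption 3,*
$$\lim_{t\to\infty}\mathcal E_{\rm gen}(t)\ge c\,n^{-1/2}\omega(n^{-1/2}).$$

*(ii) If $\Gamma>1$, there is such an initialization from which population GD converges almost surely to a global minimum, while*
$$\lim_{t\to\infty}\mathbb ER(w_t)-\min_{\mathcal W}R\ge c\,n^{-1/(2\Gamma)}.$$

The proof is in Appendix C.2. Part (i) matches Theorem 2 in all three regimes, including the logarithm. Taking $m=2$ and varying $L/\lambda$ gives every generalization exponent in $(1/2,1)$.

**Comparison.** To our knowledge, the best previous time-uniform bound for noiseless GD with spurious minima was $n^{-1/2}$, which follows from uniform convergence. Theorem 2 improves its exponent on every problem satisfying our assumptions.

The excess risk bound of Yi et al. (2022, Theorem 5) contains an unestimated term, the empirical suboptimality of the selected minimum. Part (ii) shows that this term can dominate all the others. It can decay as an arbitrarily small power of $n$, even when population GD succeeds almost surely.

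## 5 Related Works

**Generalization.** Non-convex stability bounds that stay finite over time typically use growth conditions (Charles and Papailiopoulos, 2018) or injected noise (Farghly and Rebeschini, 2021; Zhu et al., 2023). Charles and Papailiopoulos also give a non-convex example on which GD is not uniformly stable.

**Landscapes.** Mei et al. (2018) match the critical points of $R_S$ with those of a strongly Morse population risk. Montanari and Saeed (2026) study empirical minima in high dimension, and Wang et al. (2026) show that benign landscapes need not transfer for nonsmooth losses. These works concern which minima exist, whereas we study which one is selected.

In mode clustering, Arias-Castro et al. (2016) control the perturbation of a fixed trajectory converging to a mode. Chen et al. (2017) control basin boundaries under Morse–Smale and an additional condition along those boundaries. Their result and the shadowing theory of structurally stable systems (Pilyugin, 1999) are the closest antecedents of Theorem 1.

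**Optimization and dynamics.** Lemma 2(b) is a version of the thin-region argument of Jin et al. (2017). The multiplication of escape times along a chain was found by Du et al. (2017), and our example is a variant of their construction with an added sampling term. Power laws determined by eigenvalue ratios are known for heteroclinic networks under white noise (Bakhtin, 2011; Bakhtin et al., 2022). Our perturbation is a fixed vector field, and our upper bound permits arbitrary tangencies in any dimension. Comparing transfer operators from a strong norm to a weak norm follows Keller and Liverani (1999).

## 6 Conclusion

Random initialization alone makes GD $O(1/n)$-stable for all time on generic non-convex problems. Non-transversal saddle connections produce a continuum of slower rates. Theorem 2 is sharp over the problems with given $m$ and $\kappa$, though not for each individual problem. We have not made the dependence of the constants on $d$ explicit, and we have not treated degenerate saddles.

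## A Dynamics near a Critical Point

Write $\phi_F=\mathrm{id}-\eta\nabla F$. If $\Delta_S\le c$, then $\mathrm{id}-\bar\eta\nabla R_S$ maps $\mathcal W$ into a fixed compact convex subset of its interior. Since $\phi_{R_S}$ is a convex combination of this map and the identity, the projection in (1) is inactive. The same applies to $R$. Letting $\eta\to0$ shows that the time-one map of the population flow also sends $\mathcal W$ into its interior.

Let $\mathcal D$ be the class of diffeomorphisms $\Phi$ of $\mathbb R^d$ such that:

- $\|D\Phi\|$, $\|D\Phi^{-1}\|$ and the Lipschitz constant of $D\Phi$ are at most $K$;
- $D\Phi$ is symmetric positive definite at every fixed point.

For a suitable $K$ independent of $\eta$, this class contains the time-one map, $\phi_F$, and $\phi_F^N$ for $1\le N\le1/\eta$. Here $F$ is any convex combination of $R$ and $R_S$. The derivative bounds follow from the chain rule, and the fixed points are critical points because the risk decreases along nonconstant orbits.

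The reference map $\Phi_0$ is the time-one map in Appendix B and $\phi_R$ in Appendix C. By monotonicity of $R$, any forward or backward orbit of $\Phi_0$ that stays in $\mathcal W$ converges to a critical point.

**The lemmas in this appendix hold uniformly over all $\Phi\in\mathcal D$ sufficiently close to $\Phi_0$ in $C^1(\mathcal W)$.** Such maps preserve $\mathcal W$.

For $x\in\mathcal W$ define
$$\mathrm{err}_t(x;\delta,\epsilon)=\sup\big\{\|y_t-\Phi^tx\|:\ y_i\in\mathcal W,\ \|y_0-x\|\le\delta,\ \|y_{i+1}-\Phi y_i\|\le\epsilon\big\},$$
and put $\mathrm{err}_t(x;\epsilon)=\mathrm{err}_t(x;\epsilon,\epsilon)$. This function is upper semicontinuous in $x$, monotone in $\delta$ and $\epsilon$, and at most $\operatorname{diam}\mathcal W$. Moreover,
$$\mathrm{err}_k(x;\epsilon)\le C_k\epsilon,\qquad\mathrm{err}_{k+t}(x;\epsilon)\le\mathrm{err}_t\big(\Phi^kx;\mathrm{err}_k(x;\epsilon),\epsilon\big).\tag{6}$$

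**Lemma 1.** *Suppose every point of a compact set $Q\subset\mathcal W$ converges under $\Phi_0$ to a local minimum. Then for some $\beta<1$, all $x$ near $Q$, all $t$ and all $\delta,\epsilon\le c$,*
$$\mathrm{err}_t(x;\delta,\epsilon)\le C(\beta^t\delta+\epsilon).$$

*Proof.* On a small ball around each local minimum, $\Phi$ is a contraction. By compactness, a fixed number of steps brings the orbit of $x$ and its perturbations well inside one such ball, with error at most $C(\delta+\epsilon)$. They remain there, and each later step multiplies the error by at most $\beta$ and adds $\epsilon$. ∎

Now fix a saddle $p$ of index $u$. The map $\Phi$ has a unique nearby fixed point $p_\Phi$. Let $A=D\Phi(p_\Phi)$, and let $E^u\oplus E^s$ be its orthogonal splitting into expanding and contracting subspaces. Put
$$\Lambda=\|A\|,\qquad J=\det(A|_{E^u})\ge\Lambda>1.$$
These objects depend continuously on $\Phi$.

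Let $B\subset\operatorname{int}\mathcal W$ be the closed ball of a small radius $r$ around $p_\Phi$. For $x\in B$, let $\tau(x)$ be the first $k$ with $\Phi^kx\notin B$, and set $B_k=\{x\in B:\tau(x)\ge k\}$.

For a subspace $E$ with orthogonal projection $\pi_E$ and for $0<\theta\le1$, call a Borel set $Z$ *$(E,\theta)$-flat* if
$$\|\pi_{E^\perp}(x-y)\|\le\theta\|\pi_E(x-y)\|\qquad\text{for all }x,y\in Z.$$
Integrals over such a set use Hausdorff measure $\mathcal H^{\dim E}$, which is comparable to Lebesgue measure on $\pi_EZ$.

**Lemma 2.** *For small $r$ there is $\beta<1$ such that the following hold for all $k$.*

*(a) If $x\in B_k$ and $0\le i<k$, then $\|\Phi^ix-p_\Phi\|\le r_i:=2r(\beta^i+\beta^{k-1-i})$.*

*(b) Every nonnegative, compactly supported Lipschitz $h$ satisfies $\int_{B_k}h\le C\Lambda^{-k}\|\nabla h\|_{L^1}$.*

*(c) If $x\in B_k$, then $\mathrm{err}_k(x;\epsilon)\le C\Lambda^k\epsilon$.*

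*(d) If $Z\subset B_k$ is $(E^u,1)$-flat, so is $\Phi^iZ$ for $i\le k$. For Borel $h\ge0$,*
$$\int_Zh\circ\Phi^k\le CJ^{-k}\int_{\Phi^kZ}h.$$
*In particular, $\mathcal H^u(Z)\le CJ^{-k}$.*

*Proof.* For all $x,y$,
$$\Phi x-\Phi y=(A+G)(x-y),\qquad\|G\|\le K\max\{\|x-p_\Phi\|,\|y-p_\Phi\|\}.\tag{7}$$
Let $\mathcal C=\{v:\|v^s\|\le\|v^u\|\}$. By (7), there is $\beta<1$ such that the following holds for all small $r$ and $x,y\in B$. If $x-y\in\mathcal C$, the next difference lies in $\mathcal C$, and its unstable component is at least $1/\beta$ times as long. If $x-y\notin\mathcal C$, the next stable component is at most $\beta$ times as long.

Taking $y=p_\Phi$ and treating the times before and after entry into $\mathcal C$ proves (a). Decrease $r$ so that $K\sum_ir_i\le1/4$.

For (b), let $x,y\in B_k$ differ by a multiple of a top eigenvector of $A$. The matrices $G_i$ in (7) along their orbits satisfy
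$$\Big\|\prod_{i<k}(A+G_i)-A^k\Big\|\le(e^{1/4}-1)\Lambda^k\le\Lambda^k/2.$$
Hence $\Lambda^k\|x-y\|/2\le\|\Phi^kx-\Phi^ky\|\le2Kr$. Each line in this direction therefore meets $B_k$ in length at most $C\Lambda^{-k}$. On each line, $\sup h\le\int\|\nabla h\|$. Fubini's theorem gives (b).

For (c), the distances $d_i=\|y_i-\Phi^ix\|$ satisfy
$$d_{i+1}\le(\Lambda+Kr_i+Kd_i)d_i+\epsilon.$$
Thus $d_i\le C\Lambda^i\epsilon$ as long as $\sum_{l<i}d_l\le1$. If $\Lambda^k\epsilon\le c$, induction maintains this up to time $k$. Otherwise use the bound $\operatorname{diam}\mathcal W$.

For (d), flatness follows from the invariance of $\mathcal C$. By (7), the map $x^u\mapsto A^{-1}(\Phi x)^u$, defined for $x\in\Phi^iZ$, multiplies distances by at least $1-2Kr_i$. One step therefore multiplies the projected volume of any subset by at least $J(1-2Kr_i)^u$. The product of these factors is at least $2^{-u}J^k$. ∎

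Using the ball $B$ of $\Phi_0$, define the exit set
$$X_p=\{y\notin\operatorname{int}B:\ \Phi_0^{-j}y\in B\text{ for all }j\ge1\}.$$
By (a), it is a compact subset of $W^u(p)\setminus\{p\}$. Any limit of exit points $\Phi^{\tau(x)}x$ with $\tau(x)\to\infty$ and $\Phi\to\Phi_0$ belongs to $X_p$. This gives:

**(E)** Given $k_0$ and a neighborhood of $X_p$, all $x$ close enough to $p$ have $\tau(x)\ge k_0$, and exit into that neighborhood if $\tau(x)<\infty$. This holds uniformly for $\Phi$ close enough to $\Phi_0$.

Call $p$ *terminal* if every point of $W^u(p)\setminus\{p\}$ converges under $\Phi_0$ to a local minimum.

**Lemma 3.** *A terminal saddle has a neighborhood $U_p\subset B$ with the following property. If a measure $\mu$ on $U_p$ satisfies $\mu(B_k)\le\Lambda^{-k}$ for all $k\ge0$, then $\int\mathrm{err}_t(x;\epsilon)\,d\mu\le C\epsilon$ for all $t$ and $\epsilon$.*

*Proof.* By (E), choose $U_p$ so that Lemma 1 with $Q=X_p$ applies at every exit point.

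The points with $\Lambda^{\tau}\epsilon>c$ have mass at most $\epsilon/c$. By Lemma 2(c), the points with $\tau>t$ contribute at most $C\Lambda^t\epsilon\cdot\Lambda^{-t}$. A remaining point has $\tau=k\le t$, and by (6) and Lemma 1 its error is at most $C(\beta^{t-k}\Lambda^k\epsilon+\epsilon)$. These points contribute at most
$$C\epsilon\sum_{k\le t}(\beta^{t-k}+\Lambda^{-k})\le C\epsilon.\qquad∎$$

## B Proofs in Section 3

Here $\Phi_0$ is the time-one map. We use two standard consequences of the stable manifold theorem and the inclination lemma (Katok and Hasselblatt, 1995, §6.2).

- **(F1)** $W^u(p)$ and $W^s(p)$ are immersed $C^1$ manifolds of dimensions $u$ and $d-u$, and $T_yW^u(p)=\{v:D\Phi_0^{-j}(y)v\to0\}$.
- **(F2)** If $x\in W^s(p)$ and $E\oplus T_xW^s(p)=\mathbb R^d$, then $D\Phi_0^N(x)E\to E^u$ as $N\to\infty$.

Under Assumption 4, every saddle of index one is terminal. Indeed, along a connection to another saddle $p'$, the line $T_yW^u(p)$ would be spanned by $\nabla R(y)$, which lies in the proper subspace $T_yW^s(p')$.

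Call a pair $(x,E)$ *good* if there are a neighborhood $U$ of $x$ and constants $\theta,C$ such that
$$\int_Z\mathrm{err}_t(\cdot\,;\epsilon)\le C\epsilon\tag{8}$$
for all $(E,\theta)$-flat $Z\subset U\cap\mathcal W$, all $t,\epsilon$, and all $\Phi\in\mathcal D$ close enough to $\Phi_0$.

**Lemma 4.** *Under Assumption 4, if $x\in\mathcal W\cap W^s(p)$ and $E+T_xW^s(p)=\mathbb R^d$, then $(x,E)$ is good.*

*Proof.* For a local minimum $p$, use Lemma 1. For saddles we argue by induction on $R(p)$.

*Step 1: (8) holds for all $(E^u,1)$-flat sets $Z$ in a neighborhood $U_p$ of $p$.*

If $u=1$, this follows from Lemmas 2(d) and 3. Suppose $u\ge2$, and put $Z_k=Z\cap\{\tau=k\}$. Each $y\in X_p$ converges to a critical point of smaller risk. By induction and Assumption 4, the pair $(y,T_yW^u(p))$ is good, with some $U_y$ and $\theta_y$.

We claim that, after shrinking $U_y$, the set $\Phi^kZ_k\cap U_y$ is $(T_yW^u(p),\theta_y)$-flat for all large $k$ and all $\Phi$ close to $\Phi_0$, uniformly in $Z$.

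Otherwise there are $\Phi_i\to\Phi_0$, $k_i\to\infty$, and pairs of such exit points tending to $y$ whose normalized differences tend to some $v\notin T_yW^u(p)$. By Lemma 2(d), the differences of their preimages lie in the cone $\mathcal C$. Passing to the limit gives $D\Phi_0^{-j}(y)v\in\mathcal C$ for every $j$. On $B$, the derivative $D\Phi_0$ expands the unstable component of vectors in $\mathcal C$ by at least $1/\beta$. Hence $D\Phi_0^{-j}(y)v\to0$, contradicting (F1).

Cover $X_p$ by finitely many $U_y$, and choose $U_p$ by (E). For $k\le t$, (6) and Lemma 2(c,d) give
$$\int_{Z_k}\mathrm{err}_t(\cdot\,;\epsilon)\le CJ^{-k}\int_{\Phi^kZ_k}\mathrm{err}_{t-k}(\cdot\,;C\Lambda^k\epsilon)\le C(\Lambda/J)^k\epsilon.$$
The points with $\tau>t$ contribute at most $C(\Lambda/J)^t\epsilon$. Since $u\ge2$, the ratio $\Lambda/J$ is less than one, uniformly in $\Phi$. Summing over $k$ proves Step 1.

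*Step 2: a general pair $(x,E)$.*

Choose $E'\subset E$ complementary to $T_xW^s(p)$. Slice an $(E,\theta)$-flat set by fixing its projection onto $E\cap E'^\perp$. Each slice is $(E',\theta)$-flat, so by Fubini's theorem we may assume $E=E'$.

By (F2), choose $N$ such that $\Phi_0^Nx$ is interior to $U_p$ and the nonzero vectors of $D\Phi_0^N(x)E$ are interior to $\mathcal C$. For small $U,\theta$ and $\Phi$ close to $\Phi_0$, the bi-Lipschitz map $\Phi^N$ sends $Z$ to an $(E^u,1)$-flat subset of $U_p$. Now apply (6) and Step 1. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $E=\mathbb R^d$, for which every Borel set is flat. By compactness of $\mathcal W$,
$$\sup_t\int_{\mathcal W}\mathrm{err}_t(x;\epsilon)\,dx\le C\epsilon\tag{9}$$
for all $\Phi\in\mathcal D$ close to $\Phi_0$.

Let $N=\lfloor1/\eta\rfloor$ and $\Phi=\phi_{R_S}^N$. Grönwall's inequality, applied to the flow and its variational equation, gives
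$$\|\Phi-\Phi_0\|_{C^1(\mathcal W)}\le C(\eta+\Delta_S).$$
Thus (9) applies when $\eta\le\eta_0$ and $\Delta_S\le c$. By (2), the latter event has probability at least $1-Ce^{-cn}$.

We have $\|\nabla R_S-\nabla R_{S'}\|\le2L_0/n$, and projection is nonexpansive. Therefore $\|w'_{(i+1)N}-\Phi w'_{iN}\|\le C/n$, and for $iN\le t<(i+1)N$,
$$\|w_t-w_t'\|\le C\,\mathrm{err}_i(w_0;C/n)+C/n.$$
Integrating against the bounded density $\rho$ proves the first claim. The stability bound follows because $f$ is Lipschitz and bounded. ∎

## C Proofs in Section 4

### C.1 Proofs in Section 4.1

Here $\Phi=\Phi_0=\phi:=\phi_R$. At every saddle, $\Lambda\ge e^a$ and $\|A^{-1}\|\le e^b$. Define
$$\mathcal Th=(h/\det D\phi)\circ\phi^{-1},\qquad\|h\|_{1,1}=\|h\|_{L^1}+\|\nabla h\|_{L^1},$$
$$\ell_s(Q)=\operatorname{Leb}\{x\in\mathcal W:\phi^sx\in Q\}.$$
The operator $\mathcal T$ pushes densities forward. It is bounded for $\|\cdot\|_{1,1}$ because $D\phi$ is Lipschitz.

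**Lemma 5.** *Let $h\ge0$ and $\chi:\mathbb R^d\to[0,1]$ be Lipschitz, with $h=0$ outside $\mathcal W$. Put $h_0=h$ and $h_{s+1}=\mathcal T(\chi h_s)$. If a compact set $Q$ contains no local minimum, then*
$$\int_Qh_s\le C\ell_s(Q),\qquad\int_Q\|\nabla h_s\|\le Ce^{bs}\ell_s(Q),$$
*where $C$ does not depend on $s$.*

*Proof.* Consider an orbit $x_0,\dots,x_s$ in $\mathcal W$ that ends in $Q$. It avoids small forward-invariant balls around the minima. Take the saddle balls small enough that one step cannot join two of them.

Each step outside all these balls decreases $R$ by a fixed amount. So there are boundedly many such steps, and boundedly many visits to saddle balls. During each visit, the distances to the saddle have bounded sum by Lemma 2(a). Consequently,
$$\|D\phi^{-(s-i)}(x_s)\|\le Ce^{b(s-i)}.$$
Now
$$h_s(x_s)=h(x_0)\prod_{i<s}\frac{\chi(x_i)}{\det D\phi(x_i)}.$$
Since $h$, $\chi$ and $\log\det D\phi$ are Lipschitz, almost everywhere
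$$\|\nabla h_s(x_s)\|\le C\sum_{i\le s}e^{b(s-i)}\big/\det D\phi^s(x_0).$$
Changing variables from $x_s$ to $x_0$ gives both bounds. ∎

Define the *depth* of a point $x\in\mathcal W$ that is not a local minimum as follows. It is zero if the backward orbit of $x$ leaves $\mathcal W$. Otherwise that orbit converges to a saddle $p$, and the depth is the largest number of saddles in a chain ending at $p$. For $j\ge1$ put $a_j=a(1+\kappa)^{1-j}$.

**Lemma 6.** *A point of depth $j\ge1$ has a neighborhood $U$ with $\ell_t(U)\le Ce^{-a_jt}$. A point of depth zero has a neighborhood with $\ell_t(U)=0$ for large $t$.*

*Proof.* At depth zero, choose $U$ and $k$ with $\phi^{-k}U\cap\mathcal W=\emptyset$, and use the forward invariance of $\mathcal W$.

We proceed by induction on $j$. Since $\ell_t(\phi^kU)=\ell_{t-k}(U)$, it suffices to treat a saddle $p$ of depth $j$. The compact sets
$$Y_k=\{y\in B_k:\phi^{-1}y\notin\operatorname{int}B\}$$
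decrease to a compact set $Y\subset W^s(p)\setminus\{p\}$, whose points have depth at most $j-1$. Thus $Y$ has a compact neighborhood $Q$, free of minima, with $\ell_s(Q)\le Ce^{-a_{j-1}s}$. If $j=1$, then instead $\ell_s(Q)=0$ for large $s$.

Choose a smooth $\vartheta\ge0$ supported in $Q$ and equal to one on $Y_{k_0}$ for some $k_0$. Choose a Lipschitz $h\ge\mathcal T\mathbf 1_{\mathcal W}$ vanishing outside $\mathcal W$, which is possible because $\phi(\mathcal W)\subset\operatorname{int}\mathcal W$. Let $U=\phi^{k_0}(B_{k_0+1})$, a neighborhood of $p$.

Suppose $t\ge k_0$, $x\in\mathcal W$ and $\phi^tx\in U$. Let $s\ge0$ be the least integer with $\phi^sx,\dots,\phi^tx\in B$. Then $t-s\ge k_0$.

The points with $s=0$ have volume at most $Ce^{-at}$, by Lemma 2(b). If $s\ge1$, then $\phi^sx\in B_{t-s}\cap Y_{k_0}$. By Lemmas 2(b) and 5, the points with this value of $s$ have volume at most
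$$\int_{B_{t-s}}\vartheta\,\mathcal T^{s-1}h\le C\,\ell_{s-1}(Q)\min\{1,e^{bs-a(t-s)}\}.$$

If $j=1$, only boundedly many $s$ contribute, and the total is at most $Ce^{-at}$. If $j\ge2$, the terms $e^{-a_{j-1}s}\min\{1,e^{(a+b)s-at}\}$ increase geometrically until $s=t/(1+\kappa)$, because $a+b>a_{j-1}$. They then decrease geometrically. Their sum is at most $Ce^{-a_{j-1}t/(1+\kappa)}=Ce^{-a_jt}$. ∎

**Proof of Theorem 2.** Put $\epsilon=\Delta_S$ and $\psi=\phi_{R_S}$. We may assume $\epsilon\le c$, since otherwise (4) is trivial.

*Step 1: one iteration.* Let $\mathcal T_\psi$ be the push-forward by $\psi$. We claim that every Lipschitz $h$ supported in $\mathcal W$ satisfies
$$\|(\mathcal T_\psi-\mathcal T)h\|_{L^1}\le C\epsilon\|h\|_{1,1}.\tag{10}$$
Put $\phi_\theta=(1-\theta)\phi+\theta\psi$ and $v_\theta=(D\phi_\theta)^{-1}(\psi-\phi)$. On $\mathcal W$, the supremum and the Lipschitz constant of $v_\theta$ are at most $C\epsilon$. For smooth $g$ with $|g|\le1$,
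$$\frac d{d\theta}\int(g\circ\phi_\theta)\,h=-\int(g\circ\phi_\theta)\operatorname{div}(hv_\theta).$$
Integrating over $\theta\in[0,1]$ proves (10).

*Step 2: two types of points.* Suppose $x\in\mathcal W$ converges to a local minimum or a terminal saddle. Then it has a neighborhood $U$ such that
$$\int\mathrm{err}_t(\cdot\,;\eta\epsilon)\,h\le C\epsilon\|h\|_{1,1}\tag{11}$$
for all $t$ and all Lipschitz $h\ge0$ supported in $U\cap\mathcal W$. For a minimum, this is Lemma 1. For a terminal saddle $p$, choose $N$ and $U$ with $\phi^NU\subset U_p$. Lemma 2(b) gives $\int_{B_k}\mathcal T^Nh\le C\Lambda^{-k}\|h\|_{1,1}$, so (6) and Lemma 3 give (11).

If $m\le1$, every point is of this first type, and a partition of unity proves (4). Assume now that $m\ge2$.

Every other point converges to a non-terminal saddle, and so has depth at most $m-1$. By Lemma 6, it has a compact neighborhood $U$, free of minima, with $\ell_s(U)\le Ce^{-a_{m-1}s}$.

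Take a finite smooth partition of unity on $\mathcal W$ subordinate to these neighborhoods. Let $\chi$ be the sum of its members of the second type. Define $\nu_0=\rho$ and $\nu_{s+1}=\mathcal T(\chi\nu_s)$. Lemma 5 with $Q=\operatorname{supp}\chi$, together with the boundedness of $\mathcal T$, gives
$$\|\nu_s\|_{L^1}\le Ce^{-a_{m-1}s},\qquad\|\nu_s\|_{1,1}\le Ce^{(b-a_{m-1})s}.\tag{12}$$

*Step 3: telescoping.* Let $g$ be 1-Lipschitz on $\mathcal W$, normalized so that $|g|\le\operatorname{diam}\mathcal W$. Set
$$I_s=\int(g\circ\psi^{t-s}-g\circ\phi^{t-s})\,\nu_s.$$
Then $I_0=\int g\,d(\mu_t^S-\mu_t)$ and $I_t=0$. For $s<t$,
$$I_s-I_{s+1}=\int(g\circ\psi^{t-s}-g\circ\phi^{t-s})(1-\chi)\nu_s+\int(g\circ\psi^{t-s-1})\,(\mathcal T_\psi-\mathcal T)(\chi\nu_s).$$
By (11) and (10), both terms are at most $C\epsilon\|\nu_s\|_{1,1}$ in absolute value. Both are also at most $C\|\nu_s\|_{L^1}$. Hence (12) gives
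$$|I_0|\le C\sum_{s\ge0}e^{-a_{m-1}s}\min\{1,\epsilon e^{bs}\}\le C\omega(\epsilon),$$
where the last step uses $b/a_{m-1}=\Gamma$. This proves (4).

Finally, $\omega(\Delta_S)\le\max\{1,\sqrt n\,\Delta_S\}\,\omega(n^{-1/2})$. Combining this with (2), (3) and (4) proves (5). ∎

### C.2 Proof of Theorem 3

**Construction.** Choose smooth double wells $V_1,\dots,V_m$ on $[-2,2]$ such that:

- $V_j(y)=-\lambda y^2/2$ for $|y|\le1/4$, and $V_j''(\pm1)=L$;
- $V_j'(y)/y$ lies in $[-\lambda,0)$ for $0<|y|<1$ and is positive for $1<|y|\le2$;
- $V_1,\dots,V_{m-1}$ are even, and $V_m(1)<V_m(-1)$.

Let $\zeta$ be smooth, even and nonincreasing on $[0,\infty)$, with $\zeta=1$ on $[0,1/4]$ and $\zeta=0$ on $[1/2,\infty)$. Choose $q>0$ with
$$2q^2(L+\lambda)\sup_{y\neq0}|\zeta'(y)/y|\le L/2.$$
Write the parameter as $(y_1,qy_2,\dots,q^{m-1}y_m)$, and let $\mathcal W$ be the box $|y_j|\le2$. With the conventions $\zeta(y_0)=0$ and $y_{m+1}=0$, define
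$$R=\sum_{j=1}^mq^{2j-2}\Big[V_j(y_j)+\frac{L+\lambda}2\zeta(y_{j-1})y_j^2\Big],\qquad f=R-\sigma z\,q^{2m-2}y_m.$$
Here $z$ is a uniform sign and $0<\sigma<\min|V_m'(\pm2)|$. Adding a constant and extending smoothly outside $\mathcal W$ gives Assumption 1. Take $\bar\eta=1/(2L_1)$.

Put $\xi=\sigma n^{-1}\sum_iz_i$. GD becomes
$$y_j\leftarrow y_j-\eta\Big[V_j'(y_j)+(L+\lambda)\zeta(y_{j-1})y_j+q^2\frac{L+\lambda}2\zeta'(y_j)y_{j+1}^2\Big]+\eta\xi\,\mathbf 1_{j=m}.\tag{13}$$
The right side is increasing in $y_j$ and moves $y_j=\pm2$ strictly inward. Thus $\mathcal W$ is mapped into its interior for every sample.

**Critical points.** If $j=1$ or $|y_{j-1}|=1$, the bracket in (13) vanishes only for $y_j\in\{0,\pm1\}$. If $y_{j-1}=0$, the bracket divided by $y_j$ is at least $L/2$, so it vanishes only at $y_j=0$.

The critical points of $R$ are therefore $(\pm1,\dots,\pm1,0,\dots,0)$. Those with $m$ nonzero entries are minima with Hessian $LI$. The others have one eigenvalue $-\lambda$ and all remaining eigenvalues equal to $L$. The saddles take $m$ values of $R$, and consecutive levels are joined by invariant segments. So the longest chain has exactly $m$ saddles.

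**Limits.** Almost surely, all initial coordinates are nonzero. Apart from the term $\eta\xi$, (13) multiplies each coordinate by a positive factor.

The value $|y_1|$ increases until it is at least $1/2$, and then converges monotonically to one. From then on $\zeta(y_1)=0$. The same argument applies successively to $y_2,\dots,y_{m-1}$. Eventually $y_m$ follows the increasing map $y\mapsto y-\eta(V_m'(y)-\xi)$, so it converges to a solution $y_m(\infty)$ of $V_m'=\xi$.

If $\xi>0$, these solutions lie in $(-1,0)\cup(1,2)$, and $y_m$ stays positive once it is positive. The mirrored statement holds for $\xi<0$. Let $H$ be the event that $y_m$ starts with sign opposite to $\xi$ and later acquires the sign of $\xi$. In all cases,
$$\xi\big(y_m(\infty)-\operatorname{sign}y_m(0)\big)\ge2|\xi|\mathbf 1_H.\tag{14}$$

**A sufficient condition for $H$.** Suppose $|y_j(0)|\le1/4$ for all $j$. For $j<m$, let $T_j$ be the first time at which $|y_j|>1/4$.

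Before $T_1$, each step multiplies $y_1$ by $e^a$, so $e^{-aT_1}\le4|y_1(0)|$. For $2\le j<m$, each step multiplies $y_j$ by $e^{-b}$ before $T_{j-1}$, and by at most $e^a$ between $T_{j-1}$ and $T_j$. Hence $T_j\ge(1+\kappa)T_{j-1}$, and
$$e^{-bT_{m-1}}\le(4|y_1(0)|)^\Gamma.$$
Before $T_{m-1}$, and until it acquires the sign of $\xi$, the last coordinate obeys $y_m\leftarrow e^{-b}y_m+\eta\xi$. Therefore $H$ occurs whenever
$$\xi\,y_m(0)<0\qquad\text{and}\qquad(4|y_1(0)|)^\Gamma|y_m(0)|<\eta|\xi|.\tag{15}$$

**Part (i).** Choose $\rho$ bounded below on the cube $|y_j|\le1/4$. By (15),
$$\mathbb P(H\mid S)\ge c\int_0^1\min\{1,|\xi|s^{-\Gamma}\}\,ds\ge c\,\omega(|\xi|).$$
We have $R-R_S=q^{2m-2}\xi y_m$, and $\mathbb E[\xi\operatorname{sign}y_m(0)]=0$ by independence. Dominated convergence and (14) give
$$\lim_t\mathcal E_{\rm gen}(t)\ge c\,\mathbb E\big[|\xi|\,\omega(|\xi|)\big].$$
By symmetry and the Paley–Zygmund inequality, $\mathbb P(\xi\le-\sigma/(2\sqrt n))\ge c$. This proves (i).

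**Part (ii).** Choose $\rho$ vanishing on $\{y_m\le0\}$ and bounded below on $[-1/4,1/4]^{m-1}\times[1/8,1/4]$. Population GD then converges almost surely to a point $(\pm1,\dots,\pm1,1)$, which is a global minimum.

For $\xi<0$, (15) gives $\mathbb P(H\mid S)\ge c|\xi|^{1/\Gamma}$. On this event $y_m(\infty)<-1$, so the limiting excess risk is at least $q^{2m-2}(V_m(-1)-V_m(1))>0$. Averaging over $S$ proves (ii). ∎
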